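# Limits of Velocity Tracking for Almost Global Stabilization on the $n$-Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dynamic damping feedback with which Sawant and Tayebi extend a kinematic planner on the $n$-sphere, $n\ge2$, to a second-order system. Their theorem requires a $C^1$ planner whose chain recurrent set consists of finitely many equilibria. We drop this requirement and ask only that the planner be bounded, repelled by the constraints, locally exponentially stable and almost globally convergent. We construct one such $C^1$ planner for which the second-order system misses the target from a set of positive measure at every damping gain. We then find the exact regularity that excludes this. For a concave modulus $\omega$, every such planner with an $\omega$-continuous Jacobian admits a successful gain if and only if $\int_0^1\omega(r)^2\log(1/r)\,dr/r<\infty$. This condition is strictly weaker than Dini continuity. Finally, a radial damping law that is at least linear succeeds for all such $C^1$ planners if and only if it cancels the velocity error in finite time. The counterexamples are local modifications of a $C^2$ baseline planner that satisfies the original hypotheses and follows geodesics near the target, where the damping gain is assumed constant.

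## I. Introduction

Pointing directions, thrust vectors and unit quaternions evolve on spheres, and feedback laws for them are often designed in two steps. A kinematic planner first prescribes a velocity field that avoids the constraints and reaches the target from almost every position. A damping loop then drives the actual velocity to this field. It is natural to expect that a sufficiently fast loop inherits the convergence of the planner.

In [1], Sawant and Tayebi propose such a loop on the $n$-sphere, with a gain that grows near the constraints. They prove safety and almost global asymptotic stability for every gain. They assume a $C^1$ planner whose chain recurrent set consists of the target and finitely many linearly unstable equilibria. A Euclidean counterpart is given in [2]. In [3], a similar hypothesis is used for general cascades, and in [4] a Lyapunov function plays the same role.

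In [5], Kvalheim makes no hypothesis on recurrence. He shows that high-gain tracking of a $C^k$ vector field on a compact manifold makes every solution approach a trajectory of that field. The map assigning this trajectory is a $C^{k-1}$ fibration. For $k\ge2$, it therefore transfers properties that hold almost everywhere. For $k=1$, which is the regularity assumed in [1], this argument gives only continuity.

In this work, we determine when a high gain can replace the chain recurrence hypothesis. We consider the admissible planners of Section III, and the negative results use the baseline planner of Assumption 1.

1. For $C^1$ planners, no gain suffices. A single planner defeats all gains, and for $n\ge3$ it has no equilibria besides those of the baseline. At a prescribed high gain, the probability of reaching the target can also be made arbitrarily small (Theorem 2).
2. The exact threshold on the modulus of continuity of the Jacobian is the integral condition stated in the abstract (Theorem 1 and Corollary 1).
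3. Among radial damping laws that are at least linear, exactly the finite-time laws succeed for all $C^1$ planners (Theorem 3).

The underlying question is whether a stable holonomy preserves null sets. The classical bounded distortion argument gives this under a Dini condition, and Robinson and Young [6] showed that it can fail for $C^1$ Anosov maps. The Dini condition is sharp in the related Livšic theorem [7], but it is not sharp here. Our counterexample borrows the ideas of Wilson's plug [8], Kakutani's criterion for singular products [9] and dither [10]. The limit map in Lemma 2 is a wave operator in the sense of Nelson [11]. We pass beyond the Dini condition by bounding the entropy of this map instead of its distortion.

## II. Notations and preliminaries

Throughout, $n\ge2$, and $P(x)=I-xx^\top$ is the projection onto the tangent space of $\mathbb S^n$ at $x$. Geodesic distance is denoted by $\operatorname{dist}$, Lebesgue or surface measure by $|\cdot|$, and a Lipschitz constant by $\operatorname{Lip}$. The letter $C$ denotes a positive constant that may change from line to line.

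**Contraction rate:** For a $C^1$ tangent vector field $f$, let
$$\Lambda_f(x)=\max\{-\xi^\top Df(x)\xi \mid \|\xi\|=1,\ \xi^\top x=0\}.$$

**Modulus:** A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Thus $\omega(ar)\le a\omega(r)$ for $a\ge1$, and $r\le C\omega(r)$ on bounded intervals. A map $F$ is $\omega$-continuous if, on each compact set, $\|F(x)-F(x')\|\le C\omega(\operatorname{dist}(x,x'))$. A vector field is of class $C^{1,\omega}$ if its Jacobian is $\omega$-continuous. We set
$$\mathcal I(\omega)=\int_0^1\omega(r)^2\log\frac1r\,\frac{dr}{r}=\int_0^\infty u\,\omega(e^{-u})^2\,du. \tag{1}$$

**Chain recurrence:** A point is chain recurrent if, for all $\varepsilon,T>0$, it can be joined to itself by finitely many trajectory segments of duration at least $T$, with jumps smaller than $\varepsilon$. We use two known facts.

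- **F1.** Suppose that a solution of $\dot x=f(x)+P(x)z(t)$ stays in a compact subset of the domain of a $C^1$ field $f$, and that $z(t)\to0$. Then its limit set is connected and consists of chain recurrent points of $f$ [12, Theorem 1.8].
- **F2.** An equilibrium of a $C^1$ field that is linearly unstable, meaning that it has an eigenvalue with positive real part, attracts only a null set. This follows from the center-stable manifold theorem [13, Theorem III.7].

## III. Problem statement

We adopt the model of [1],
$$\dot x=P(x)v,\qquad \dot v=u,\qquad x\in\mathbb S^n,\quad v,u\in\mathbb R^{n+1}. \tag{2}$$
The unsafe set $\mathcal U$ is closed, the free space is $\mathcal M=\mathbb S^n\setminus\mathcal U$, and the target is $x_d\in\mathcal M$. The separation function $d_{\mathcal U}$ is continuous on $\overline{\mathcal M}$, positive on $\mathcal M$ and zero on $\partial\mathcal U$. Where $0<d_{\mathcal U}\le\delta_u$, it is $C^1$ with tangential gradient bounded by $D_d$.

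A tangent vector field $\nu_d$ on $\mathcal M$ is an *admissible planner* if it has the following properties:

- **P1.** It is bounded and of class $C^1$.
- **P2.** There are $\mu>0$ and $\delta_d\in(0,\delta_u]$ such that $\nabla d_{\mathcal U}^\top\nu_d\ge\mu$ wherever $0<d_{\mathcal U}\le\delta_d$.
- **P3.** The point $x_d$ is an equilibrium whose linearization on the tangent space is Hurwitz.
- **P4.** The solution of $\dot x=\nu_d(x)$ converges to $x_d$ for almost every $x(0)\in\mathcal M$.

In [1], Property P4 is replaced by the following stronger hypothesis:

- **CR.** The chain recurrent set of $\nu_d$ consists of $x_d$ and finitely many linearly unstable equilibria.

Let $z=v-\nu_d(x)$ and $J_d=D\nu_d$. We study the feedback
$$u=-k_d\,\beta(d_{\mathcal U}(x))\,\gamma(\|z\|)\frac{z}{\|z\|}+J_d(x)P(x)v, \tag{3}$$
where $k_d>0$ and the first term is zero at $z=0$. The function $\beta$ is positive and $C^1$. It equals $1/d$ for $d\le\epsilon_1$ and $1$ for $d\ge\epsilon_2$, where $0<\epsilon_1<\epsilon_2<\delta_u$. The damping law $\gamma$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $\gamma(0)=0$ and $\gamma(r)\ge r$. *Linear damping*, $\gamma(r)=r$, gives exactly the controller of [1].

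The change of variables $(x,v)\mapsto(x,z)$ preserves measure and turns (2)–(3) into
$$\dot x=\nu_d(x)+P(x)z,\qquad \dot z=-k_d\,\beta(d_{\mathcal U}(x))\,\gamma(\|z\|)\frac z{\|z\|}. \tag{4}$$
The next lemma records that safety does not depend on CR. For linear damping, it is due to [1].

**Lemma 1.** For an admissible planner, forward solutions of (4) are unique and complete. Along each of them, $x(t)$ stays in a compact subset of $\mathcal M$ and $z(t)\to0$. The equilibrium $(x_d,0)$ is locally asymptotically stable.

*Proof.* See Appendix A. ∎

We say that (3) *lifts* $\nu_d$ if $(x_d,0)$ attracts almost every initial state in $\mathcal M\times\mathbb R^{n+1}$. Our objective is to determine for which classes of admissible planners this can be guaranteed. The negative results modify a given planner, as specified next.

**Assumption 1.** We have $d_{\mathcal U}(x_d)>\epsilon_2$. There is an admissible $C^2$ planner $\nu_0$ that satisfies CR and equals $P(x)x_d$ near $x_d$.

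For example, one can take for $\mathcal U$ a small cap centered at $-x_d$, with the spherical distance, a small $\delta_u$, and $\nu_0=P(x)x_d$. The planner for star-shaped constraints in [1, Section V], with $k_1=1$, also equals $P(x)x_d$ near $x_d$.

## IV. Generic lifting conditions

A sufficiently fast decay of $z$ forces each solution of (4) to shadow a trajectory of the planner. The difficulty is that a set of solutions of positive measure might shadow a null set of trajectories. The next lemma excludes this when (1) is finite.

**Lemma 2.** Let $f$ be a $C^1$ vector field on $\mathbb S^n$ whose divergence is $\omega$-continuous, where $\mathcal I(\omega)<\infty$. Let $Z$ be a smooth vector field, and let $\kappa$ be a positive $C^1$ function with $\kappa>\Lambda_f$ on $\mathbb S^n$. Denote by $\Psi_t$ the flow of $f/\kappa$, and by $X_t$ the solution map, from time $0$, of
$$\dot x=\frac{f(x)+e^{-t}Z(x)}{\kappa(x)}.$$
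Then the uniform limit $h=\lim_{T\to\infty}\Psi_{-T}\circ X_T$ exists, and $\operatorname{dist}(X_t,\Psi_t\circ h)\le Ce^{-t}$. Moreover, $h^{-1}(B)$ is null for every null set $B$.

*Proof.* See Appendix B. ∎

By P2, the chain recurrent set of an admissible planner is a compact subset of $\{d_{\mathcal U}\ge\delta_d\}$. Remove from it the isolated point $x_d$, together with every isolated point that is a linearly unstable equilibrium. Denote the remaining compact set by $\mathcal C$.

**Theorem 1.** Let $\nu_d$ be admissible. Suppose that $\operatorname{div}\nu_d$ is $\omega$-continuous near $\mathcal C$, where $\mathcal I(\omega)<\infty$, and that
$$k_d\,\beta(d_{\mathcal U}(x))>\Lambda_{\nu_d}(x)\qquad\text{for all }x\in\mathcal C. \tag{5}$$
Then (3) with linear damping lifts $\nu_d$.

*Proof.* See Appendix C. ∎

**Remark 1.** Condition (5) holds for all large $k_d$. Under CR, the set $\mathcal C$ is empty and both hypotheses are void. This recovers the stability claim of [1, Theorem 1].

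## V. Explicit counterexample design

Let Assumption 1 hold. We modify $\nu_0$ in a thin band around $x_d$ using three ingredients. A *wall* stops all incoming trajectories. A *corrugation* sorts them as they approach the wall. A small *leak* lets almost all the sorted trajectories through.

Write
$$x=\tanh(s+s_*)\,x_d+\operatorname{sech}(s+s_*)\,\theta,\qquad s\in\mathbb R,\quad\theta\in\mathbb S^{n-1}\subset x_d^\perp. \tag{6}$$
In these coordinates, the field $P(x)z$ has the components
$$\dot s=z^\top x_d-\sinh(s+s_*)\,z^\top\theta,\qquad \dot\theta=\cosh(s+s_*)\,P(\theta)P(x_d)z. \tag{7}$$
In particular, $P(x)x_d=\partial_s$. Take $s_*\ge1$ so large that $\nu_0=\partial_s$ and $\beta=1$ on the cap $\{s\ge-1\}$. This cap shrinks to $x_d$ as $s_*\to\infty$.

In an orthonormal basis of $x_d^\perp$, write $\theta=(\cos\pi y,\ q\sin\pi y)$, with $y\in[0,1]$ and $q\in\mathbb S^{n-2}$. For $n\ge3$, let $R$ generate the unit-speed rotation of the $(\theta_2,\theta_3)$-plane. For $n=2$, let $R=0$. This rotation preserves $y$.

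Choose powers of two $N_j$ and numbers $b_j$ such that
$$N_1\ge4,\qquad N_{j+1}\ge N_j^2,\qquad 0<b_j\le1,\qquad\sum_jb_j^2=\infty. \tag{8}$$
Define
$$V_j=-\frac{\nabla_\theta\cos(2\pi N_jy)}{4N_j^2}=\frac{\sin(2\pi N_jy)}{2\pi N_j}\,\partial_y.$$
This field is smooth on $\mathbb S^{n-1}$, since $\cos(2\pi N_jy)$ is a Chebyshev polynomial in $\theta_1$. Let $h_j:[0,1]\to[0,1]$ be its time-$b_j$ map in the coordinate $y$. The map $h_j$ moves points by at most $1/N_j$, so $H_l=\lim_{i\to\infty}h_i\circ\dots\circ h_l$ exists for every $l$.

**Lemma 3.** For every $l$, there are compact sets $K\subset(0,1)$, of measure arbitrarily close to $1$, such that $H_l^{-1}(K)$ is null.

*Proof.* See Appendix D. ∎

Choose such a set $K_l$ and a number $\delta_l>0$ for which
$$\Sigma_l=\{\theta\mid y\in K_l,\ \theta_2^2+\theta_3^2\ge\delta_l\}$$
satisfies $|\mathbb S^{n-1}\setminus\Sigma_l|\le1/l$. For $n=2$, the second condition in the definition is omitted. We also choose three smooth functions:

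- $\chi(s)\in[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$;
- $\eta\ge0$, supported in $(-1,-\frac12)$, with $\int\eta(s)s^{-2}ds=1$;
- $g_l(s,\theta)\ge0$, positive exactly on the open set $\{|s|<2^{-l},\ \operatorname{dist}(\theta,\Sigma_l)>|s|\}$.

On the band $|s|\le1$, the wall, the corrugation and the leak are added in turn:
$$\begin{aligned}
w&=(1-\chi+\chi s^2)\,\partial_s+\chi R,\\
w^l&=w+\sum_{j\ge l}2^{-j}b_j\,\eta(2^js)\,V_j,\\
\nu^l&=w^l+g_l\,\partial_s.
\end{aligned}\tag{9}$$
Outside the band, all three fields are set equal to $\nu_0$.

**Lemma 4.** For all large $l$, the planner $\nu^l$ is admissible. If $n\ge3$, it has the same equilibria as $\nu_0$, with the same Jacobians. If $b_j\le2^j\omega(1/N_j)$ for all $j$, it is of class $C^{1,\omega}$.

*Proof.* See Appendix E. ∎

We now turn to the second-order system. The $j$th corrugation acts at times of order $2^j$. If the velocity error is then much larger than the wavelength $1/N_j$, it drags the state across many grooves and the sorting averages out. Most solutions consequently miss the leak.

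To make this precise, let $\varrho$ solve $\dot\varrho=-k_d\gamma(\varrho)$ with $\varrho(0)=1$. Suppose that $\varrho$ never vanishes and that
$$N_j\ge\varrho(2^{j+2})^{-3}\qquad\text{for all large }j. \tag{10}$$
A state with $-\frac12<s<0$ and $0<\|z\|<1$ has coordinates $(p,\hat z,t)$ defined by
$$z=\varrho(t)\hat z,\qquad\|\hat z\|=1,\qquad p=(\tau,\phi)=\Big(-\frac1s-t,\ e^{-tR}\theta\Big).$$
Along (4), $\hat z$ is constant and $t$ advances at unit speed.

Let $\zeta(t,\phi,\hat z)$ be the $y$-component of $P(x)\hat z$ at $(s,\theta)=(0,e^{tR}\phi)$. By (7), this component equals $\pi^{-1}\cosh(s_*)\,\hat z^\top(-\sin\pi y,\ q\cos\pi y)$. Hence $\zeta$ is a trigonometric polynomial in $t$ of degree at most one.

Call $(p,\hat z)$ *regular* if $0<y<1$ and $\zeta(0,\phi,\hat z)\ne0$. Regular pairs form an open set. For each $\hat z\ne\pm x_d$, almost every $p$ gives a regular pair.

**Lemma 5.** Assume (10), and let $E$ be a compact set of regular pairs on which $|\tau|\le\bar\tau$. There is $t_*$, independent of $l$, such that the following holds for (4) with $\nu_d=\nu^l$. For every $t_0\ge t_*$ and every $\hat z$,
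$$\big|\{p\mid(p,\hat z)\in E,\ \text{the solution from }(p,\hat z,t_0)\text{ tends to }(x_d,0)\}\big|\le\frac{4(\bar\tau+1)}l.$$

*Proof.* See Appendix F. ∎

These lemmas lead to the main result.

**Theorem 2.** Let Assumption 1 hold, let the damping be linear, and let $\omega$ be a modulus with $\mathcal I(\omega)=\infty$. There is an admissible planner $\nu_d$ of class $C^{1,\omega}$, equal to $\nu_0$ outside any prescribed neighborhood of $x_d$, for which the following statements hold:

1. For every $k_d>0$ and $\delta>0$, the initial states with $\|z(0)\|<\delta$ that do not converge to $(x_d,0)$ have positive measure. In particular, no gain lifts $\nu_d$.
2. If $n\ge3$, then $\nu_d$ has the same equilibria as $\nu_0$, with the same Jacobians.
3. Let $k_0>1$, $\varepsilon>0$, and an absolutely continuous probability law $\mathbb P$ for $(x(0),v(0))$ be given in advance. Then $\nu_d$ can be chosen so that, in addition, the probability of convergence at the gain $k_d=k_0$ is less than $\varepsilon$.

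*Proof.* See Appendix G. ∎

Theorems 1 and 2 give the exact threshold.

**Corollary 1.** Under Assumption 1 and linear damping, every admissible $C^{1,\omega}$ planner is lifted by some gain if and only if $\mathcal I(\omega)<\infty$. In that case, each such planner is lifted by all sufficiently large gains.

**Remark 2.** The Dini condition $\int_0^\infty\omega(e^{-u})du<\infty$ makes $u\,\omega(e^{-u})$ bounded, so it implies $\mathcal I(\omega)<\infty$. The converse fails. If, for small $r$,
$$\omega(r)=\frac1{\log(1/r)\,(\log\log(1/r))^{a}},$$
then the Dini condition requires $a>1$, whereas $\mathcal I(\omega)<\infty$ holds exactly when $a>\frac12$.

**Remark 3.** For $n\ge3$, the planner of Theorem 2 meets every requirement on the planner in [1, Theorem 1], except that its chain recurrent set also contains periodic orbits. For $n=2$, these orbits are replaced by infinitely many equilibria.

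## VI. Application to nonlinear damping

One may try to handle all $C^1$ planners by making the error decay faster than exponentially. The error vanishes in finite time exactly when $\int_0^1dr/\gamma(r)<\infty$; see [15] for finite-time stability. The construction of Section V shows that nothing slower suffices.

**Theorem 3.** Let $\gamma$ be a damping law as in Section III.

1. If $\int_0^1dr/\gamma(r)<\infty$, then (3) lifts every admissible planner, for every $k_d>0$.
2. If the integral diverges and Assumption 1 holds, then there is an admissible planner that (3) lifts for no $k_d>0$. For $n\ge3$, it has the same equilibria as $\nu_0$.

*Proof.* See Appendix H. ∎

For example, $\gamma(r)=r+\sqrt r$ always succeeds. A law equal to $r\log(1/r)$ near zero can fail at every gain, although it makes the error decay doubly exponentially.

## VII. Conclusion

For $C^1$ planners, the chain recurrence hypothesis of [1] cannot be replaced by almost global convergence, whatever the gain. A high gain does replace it for $C^{1,\omega}$ planners exactly when (1) is finite. Finite-time damping replaces it with no additional regularity.

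We do not claim that the gain condition (5) is necessary. The results concern the model (2). Torque laws, for which $v$ is confined to the tangent space, have different error dynamics and are left for future work.

## Appendix

### A. Proof of Lemma 1

Use the time $\sigma=k_d\int_0^t\beta\,dt$. The direction of $z$ is constant and $d\|z\|/d\sigma=-\gamma(\|z\|)$. Hence $z(\sigma)$ is determined by $z(0)$ alone, and $\|z(\sigma)\|\le\|z(0)\|e^{-\sigma}$. The position satisfies
$$\frac{dx}{d\sigma}=\frac{\nu_d(x)+P(x)z(\sigma)}{k_d\,\beta(d_{\mathcal U}(x))}, \tag{11}$$
whose right-hand side is $C^1$ in $x$.

Near $\partial\mathcal U$, this gives $|\frac d{d\sigma}d_{\mathcal U}|\le Cd_{\mathcal U}$, so $d_{\mathcal U}$ cannot vanish at finite $\sigma$. Once $\|z\|<\mu/D_d$, Property P2 makes $d_{\mathcal U}$ increase whenever $d_{\mathcal U}\le\delta_d$. Thus $x$ stays in a compact subset of $\mathcal M$, and $t\to\infty$ as $\sigma\to\infty$. Local asymptotic stability follows from P3, since $\|z\|$ decreases monotonically to zero.

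### B. Proof of Lemma 2

*1) Shadowing.* Choose $0<\lambda_0<\lambda<1$ with $\Lambda_f\le\lambda_0\kappa$, and let $\Phi$ be the flow of $f$. Then $\Psi_{-t}(p)=\Phi_{-\vartheta}(p)$, where $\int_0^\vartheta\kappa(\Phi_{-u}p)\,du=t$. We have $\vartheta\le Ct$, and $\|D\Phi_{-u}(p)\|\le e^{\lambda_0t}$ for $0\le u\le\vartheta$. Implicit differentiation gives $\|\nabla_p\vartheta\|\le Cte^{\lambda_0t}$. Therefore $\|D\Psi_{-t}\|\le C(1+t)e^{\lambda_0t}$.

Fix $T_0$ with $\sup\|D\Psi_{-T_0}\|<e^{\lambda T_0}$. As $\sigma\to\infty$, the maps $X_\sigma\circ X_{\sigma+T_0}^{-1}$ converge to $\Psi_{-T_0}$ in $C^1$, so they eventually satisfy the same bound. Consequently, for some $L>0$ and all $\sigma,t\ge0$,
$$\operatorname{Lip}\Psi_{-t}\le Ce^{\lambda t},\qquad\operatorname{Lip}(X_\sigma\circ X_{\sigma+t}^{-1})\le Ce^{\lambda t},\qquad\operatorname{Lip}\Psi_t\le e^{Lt}. \tag{12}$$

For $0\le t\le T$, put $Y_t^T=\Psi_{t-T}\circ X_T$, so that $Y_t^t=X_t$. The derivative $\partial_TY_t^T=D\Psi_{t-T}\,(e^{-T}Z/\kappa)$ has norm at most $Ce^{\lambda(T-t)-T}$. Hence
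$$\operatorname{dist}(Y_t^T,Y_t^{T'})\le Ce^{-\lambda t-(1-\lambda)T}\quad(T'\ge T),\qquad\operatorname{dist}(Y_t^T,X_t)\le Ce^{-t}. \tag{13}$$
This proves the existence of $h$ and the shadowing estimate.

*2) Oscillation of densities.* Let $m$ be the probability measure proportional to $\kappa\,dx$. The $m$-divergences of $f/\kappa$ and $Z/\kappa$ are $G=(\operatorname{div}f)/\kappa$ and $\widetilde G=(\operatorname{div}Z)/\kappa$. Both are $\omega$-continuous. Let $\rho_t^T$ be the density of $(Y_t^T)_*m$ with respect to $m$. Liouville's formula gives
$$\begin{aligned}
\log\rho_t^T\circ Y_t^T&=S_T-\int_0^tG(Y_\sigma^T)\,d\sigma,\\
S_T&=\int_0^T\big[G(Y_\sigma^T)-G(X_\sigma)-e^{-\sigma}\widetilde G(X_\sigma)\big]d\sigma.
\end{aligned}\tag{14}$$

Fix $\lambda<\alpha<\alpha'<1$, and set
$$A=\frac3{1-\lambda},\qquad a=\frac{\alpha-\lambda}{L+1},\qquad c=(1-\lambda)a.$$
We claim that, for $u\ge\max\{1,t\}$ and $t\le T\le Au$,
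$$\operatorname{osc}\log\rho_t^T\le Cu\,\omega(e^{-cu})\quad\text{on every set of diameter at most }4e^{-\alpha u}. \tag{15}$$

Let $\operatorname{dist}(Y_t^Tp,Y_t^Tp')\le4e^{-\alpha u}$, and put $\sigma_0=\min\{T,au\}$. By (12),
$$\operatorname{dist}(Y_\sigma^Tp,Y_\sigma^Tp')\le Ce^{-au}\qquad\text{for }\sigma\le\max\{t,\sigma_0\}.$$
The maps $X_{\sigma_0}$ and $Y_{\sigma_0}^T$ coincide if $\sigma_0=T$. Otherwise, they are within $Ce^{-au}$ of each other by (13). In both cases, $\operatorname{dist}(X_{\sigma_0}p,X_{\sigma_0}p')\le Ce^{-au}$. Going backward with (12) yields
$$\operatorname{dist}(X_\sigma p,X_\sigma p')\le Ce^{-cu}\qquad\text{for }\sigma\le\sigma_0.$$
For $\sigma_0<\sigma\le T$, the integrand of $S_T$ is itself at most $C\omega(e^{-au})$ in absolute value, by (13). Thus each integrand in (14) differs by at most $C\omega(e^{-cu})$ between $p$ and $p'$. Since $T\le Au$, (15) follows.

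The right-hand side of (15) is bounded in $u$, because
$$\tfrac38u^2\omega(e^{-cu})^2\le\int_{u/2}^uv\,\omega(e^{-cv})^2dv\le c^{-2}\mathcal I(\omega).$$

*3) Cancellation at one scale.* Let $M_r$ denote averaging over geodesic balls of radius $r$. This operator is symmetric with respect to $dx$. Comparing two balls shows that
$$|M_rF(x)-M_rF(x')|\le Cr^{-1}\operatorname{dist}(x,x')\sup|F|,$$
where the supremum is over their union. Put $G_u=M_{e^{-\alpha'u}}G$ and $\Delta_u=G_{2u}-G_u$. We claim that, for $u\ge\max\{1,t\}$ and all $T\ge t$,
$$\Big|\int\Delta_u(Y_t^T)\,dm\Big|\le\psi(u):=C\big[u\,\omega(e^{-cu})^2+e^{-(\alpha'-\alpha)u}\big]. \tag{16}$$

First let $T\le Au$. Let $F$ be the density of $(Y_t^T)_*m$ with respect to $dx$. It also satisfies (15), since $\log\kappa$ is Lipschitz. With $r=e^{-\alpha'u}$ and $r_0=e^{-\alpha u}$, symmetry gives
$$\int\Delta_uF\,dx=\int\Delta_u\,(F-M_{r_0}F)\,dx+\int G\,(M_{r^2}-M_r)M_{r_0}F\,dx.$$
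We have $|\Delta_u|\le C\omega(e^{-cu})$. By (15) and the boundedness of its right-hand side,
$$|F-M_{r_0}F|\le Cu\,\omega(e^{-cu})F,\qquad|(M_{r^2}-M_r)M_{r_0}F|\le C\frac r{r_0}F.$$
Since $\int F\,dx=1$, this proves (16) for $T\le Au$.

For $T>Au$, (13) gives $\operatorname{dist}(Y_t^T,Y_t^{Au})\le Ce^{-3u}$, while $\operatorname{Lip}\Delta_u\le Ce^{2u}$. Replacing $T$ by $Au$ therefore changes the integral by at most $Ce^{-u}$, and (16) follows.

*4) Entropy bound.* For $1\le t\le T$, expand $G=G_t+\sum_{i\ge0}\Delta_{2^it}$, which converges uniformly. By (13), $|G_t(Y_t^T)-G_t(X_t)|\le Ce^{-(1-\alpha')t}$. Applying (16) to both $Y_t^T$ and $X_t=Y_t^t$, we obtain
$$\Big|\int[G(Y_t^T)-G(X_t)]\,dm\Big|\le Ce^{-(1-\alpha')t}+2\sum_{i\ge0}\psi(2^it).$$
Integration in $t$ and (14) now give, uniformly in $T$,
$$\int\rho_0^T\log\rho_0^T\,dm=\int S_T\,dm\le C+4\int_1^\infty\psi(u)\,du.$$
The last integral is finite because $\mathcal I(\omega)<\infty$. Hence the densities $\rho_0^T$ are uniformly integrable. The measures $\rho_0^Tm$ converge weakly to $h_*m$, which is therefore absolutely continuous. This completes the proof.

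### C. Proof of Theorem 1

By Lemma 1 and F1, every solution either converges to $(x_d,0)$, converges to $(x^*,0)$ for one of the countably many removed unstable equilibria $x^*$, or satisfies $x(t)\to\mathcal C$. System (4) is $C^1$, and its linearization at $(x^*,0)$ is block triangular. By F2, the second case occurs only on a null set.

It remains to treat the third case, for $\mathcal C\ne\emptyset$. Choose a compact neighborhood $\mathcal A\subset\mathcal M\setminus\{x_d\}$ of $\mathcal C$ near which both hypotheses hold. Multiply $\nu_d$ by a smooth cutoff to obtain a field $f$ on $\mathbb S^n$ that equals $\nu_d$ near $\mathcal A$ and has $\omega$-continuous divergence. Blend $k_d\beta\circ d_{\mathcal U}$ with a large constant to obtain a positive $C^1$ function $\kappa>\Lambda_f$ that equals $k_d\beta\circ d_{\mathcal U}$ on $\mathcal A$.

By P4, the points whose forward $\Psi$-orbit stays in $\mathcal A$ form a null set. So does the set $B$ of points whose orbit eventually stays in $\mathcal A$.

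Fix $z(0)$, and apply Lemma 2 with $Z=P(x)z(0)$. By (11), a solution that stays in $\mathcal A$ is a time change of $X_\sigma(x(0))$. If it also approaches $\mathcal C$, the shadowing estimate gives $h(x(0))\in B$. Such positions $x(0)$ form a null set. By Fubini's theorem, so do the corresponding states.

Every solution in the third case enters this null set at some integer time. The time maps of (4) are local $C^1$ diffeomorphisms, so the third case also occurs only on a null set.

### D. Proof of Lemma 3

Let $\varphi_b$ be the time-$b$ map of $\dot y=\sin(2\pi y)/(2\pi)$, so that $h_j(y)=\varphi_{b_j}(N_jy)/N_j$. We have $\int_0^1\varphi_b'=1$ and $\varphi_b'=1+b\cos2\pi y+O(b^2)$. Moreover, $\varphi_b$ is not the identity for $b>0$. Hence, for some $c_0>0$,
$$1-\int_0^1\sqrt{\varphi_b'}=\frac12\int_0^1\Big(\sqrt{\varphi_b'}-1\Big)^2\ge c_0b^2,\qquad0<b\le1.$$

Put $Q_i=h_i\circ\dots\circ h_l$, $\rho_i=(Q_i^{-1})'$ and $A_i=\int_0^1\sqrt{\rho_i}$. The chain rule gives
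$$\operatorname{Lip}\log\rho_i\le e\operatorname{Lip}\log\rho_{i-1}+CN_i.$$
Since $N_i\ge4N_{i-1}$, it follows that $\operatorname{Lip}\log\rho_i\le CN_i$.

Call the open intervals between consecutive multiples of $1/N_i$ the *$i$-cells*. On each $i$-cell, $\log\rho_{i-1}$ oscillates by at most $C/N_{i-1}$, and $\sqrt{h_i'}$ has mean at most $1-c_0b_i^2$. A change of variables gives
$$A_i=\int_0^1\sqrt{\rho_{i-1}h_i'}\le e^{C/N_{i-1}}(1-c_0b_i^2)A_{i-1}.$$
By (8), $A_i\to0$.

Let $O_i$ be the union of the $(i+1)$-cells on which $\rho_i$ has mean at most $1$. Then $\rho_i\le C$ on $O_i$, and $\rho_i\ge1/C$ on the other cells. Therefore
$$|Q_i^{-1}(O_i)|=\int_{O_i}\rho_i\le CA_i,\qquad|[0,1]\setminus O_i|\le CA_i.$$
The maps $h_j$ with $j>i$ are increasing and fix the endpoints of all $(i+1)$-cells. Hence $H_l^{-1}(O_i)\subset Q_i^{-1}(O_i)$.

Intersect the sets $O_i$ along a subsequence for which $\sum A_i$ is as small as desired. The intersection has measure close to $1$, and its preimage under $H_l$ is null. Take for $K$ a sufficiently large compact subset of it.

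### E. Proof of Lemma 4

*1) Regularity.* The function $\cos(2\pi N_jy)$ is a polynomial in $\theta$ of degree $2N_j$, bounded by $1$. Bernstein's inequality, applied along rotations, bounds its derivatives of order $i\le3$ by $CN_j^i$. Since $N_j\ge2^j$, the $j$th term $F_j$ of the series in (9) satisfies
$$\|F_j\|_{C^i}\le C\,2^{-j}b_jN_j^{i-1},\qquad i=0,1,2.$$
Thus the series converges in $C^1$. If $b_j\le2^j\omega(1/N_j)$ and $r=\operatorname{dist}(x,x')$, concavity gives
$$\|DF_j(x)-DF_j(x')\|\le C\omega(1/N_j)\min\{1,N_jr\}\le C\omega(r).$$
The supports of the $F_j$ are disjoint, so at most two terms contribute for any pair $x,x'$. Hence $\nu^l$ is of class $C^{1,\omega}$.

Properties P1–P3 hold because the modification is confined to the band, where $d_{\mathcal U}$ is bounded below. If necessary, decrease $\delta_d$.

*2) Equilibria.* In the band, the $s$-component of $\nu^l$ is nonnegative and vanishes exactly on $\{0\}\times\Sigma_l$. There $\nu^l=R$, which is nonzero if $n\ge3$.

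*3) Property P4.* Almost every trajectory enters the cap, since $\nu_0$ is admissible. Every trajectory that reaches $s>0$ converges to $x_d$. The set $\{s=0\}$ is null, and a trajectory starting in $s<0$ cannot reach the invariant set $\{0\}\times\Sigma_l$. It therefore suffices to consider trajectories that remain in $-1\le s<0$.

By the invariance principle, such a trajectory approaches $\{0\}\times\Sigma_l$. The rotation preserves $\operatorname{dist}(\theta,\Sigma_l)$. For large $l$, the corrugation has speed at most $s^2\le\dot s$. Integrating from $t$ to $\infty$ gives
$$\operatorname{dist}(\theta(t),\Sigma_l)\le|s(t)|.$$
Thus $g_l=0$ along the trajectory, which is consequently a trajectory of $w^l$.

Along $w^l$, we have $\dot s=s^2$ on the support of $F_j$, and $\int2^{-j}b_j\eta(2^js)s^{-2}ds=b_j$. Crossing this support therefore applies $h_j$ to $y$. Hence the orbit crosses $\{s=-1\}$ at a point with $y\in H_l^{-1}(K_l)$. By Lemma 3, these points form a null subset of that cross-section. The union of their orbits under the $C^1$ flow is null.

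### F. Proof of Lemma 5

We first study (4) with $\nu_d=w^l$. All constants below are independent of $l$.

*1) Convergence of $p$.* While $|\tau|\le\bar\tau+1$ and $t$ is large, we have $s=-1/(t+\tau)$. The $j$th corrugation is then active only for $t\in I_j=[2^{j-1},2^{j+2}]$. By (10), its size is at most $C2^{-j}/N_j\le C\varrho(t)/t$. The field $w$ does not move $p$. The velocity error contributes $O(t^2\varrho(t))$ both to $\dot p$ and to its divergence in $p$.

Since $\varrho(t)\le e^{-k_dt}$, for large $t_*$ each solution starting in $E$ at a time $t_0\ge t_*$ keeps $|\tau|<\bar\tau+1$. It has a limit $p_\infty=(\tau_\infty,\phi_\infty)$, with
$$\operatorname{dist}(p(t),p_\infty)\le t^{-2}.$$
Moreover, $(p(t),\hat z)$ stays in a fixed compact set of regular pairs.

*2) Averaging.* With respect to $d\tau\,d\phi$, the divergence of the $p$-dynamics is
$$\sum_{j\ge l}2^{-j}b_j\,\eta(2^js)\cos(2\pi N_jy)+O(t^2\varrho(t)).$$
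We show that the integral of the $j$th summand over $I_j\cap[t_0,T]$ is $O(2^{-j/2})$, uniformly in $T$.

Put $\varrho_j=\varrho(2^{j+2})$ and $\delta=2^{-j}\varrho_j$. Step 1 gives
$$\dot y=\varrho(t)\big[\zeta(t,\phi_\infty,\hat z)+O(1/t)\big].$$
Thus $|\dot y|\le2\delta$ implies $|\zeta|\le C2^{-j}$ on $I_j$. The function $\zeta$ is a trigonometric polynomial of degree at most one, and its value at $t=0$ is bounded away from zero. Hence $|\zeta|\le C2^{-j}$ holds on a set of measure $O(2^{-j/2})$ in each period. These times contribute $O(2^{-j/2})$ to the integral.

For the other times, insert a smooth factor $\chi_1(\dot y/\delta)\in[0,1]$ that vanishes for $|\dot y|\le\delta$ and equals $1$ for $|\dot y|\ge2\delta$. Integrate by parts, using
$$\cos(2\pi N_jy)=\frac1{2\pi N_j\dot y}\,\frac d{dt}\sin(2\pi N_jy).$$
Both $\ddot y$ and $\frac d{dt}\eta(2^js)$ are bounded. Therefore $\eta(2^js)\chi_1(\dot y/\delta)/\dot y$ and its time derivative are $O(\delta^{-2})$. By (10), the resulting contribution is at most
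$$\frac C{\delta^2N_j}\le C4^j\varrho_j\le C2^{-j/2}.$$

*3) Measure estimate.* Summing over the active $j$, the divergence has integral $O(t_0^{-1/2})$ over $[t_0,T]$. For large $t_*$, the injective map $p(t_0)\mapsto p(T)$ therefore has Jacobian at least $\frac12$. Fatou's lemma gives, for every open set $O$,
$$\big|\{p(t_0)\mid(p(t_0),\hat z)\in E,\ p_\infty\in O\}\big|\le2|O|. \tag{17}$$
Regularity was used only to estimate the corrugation. For the field $w$, (17) thus holds for every compact set $E$.

If $\phi_\infty\in\Sigma_l$, then $\operatorname{dist}(\theta(t),\Sigma_l)\le t^{-2}\le|s(t)|$ for all $t\ge t_0$. The solution never meets the leak, so it also solves (4) with $\nu_d=\nu^l$. It remains in $s<0$ and does not converge to the target. Applying (17) to
$$O=(-\bar\tau-1,\bar\tau+1)\times(\mathbb S^{n-1}\setminus\Sigma_l)$$
completes the proof.

### G. Proof of Theorem 2

Since $\mathcal I(\omega)=\infty$, a dyadic decomposition of (1) gives
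$$\sum_j\min\{1,2^j\omega(2^{-m2^j})\}^2=\infty$$
for every integer $m\ge1$. We can therefore choose nondecreasing positive integers $m_j\to\infty$ so slowly that
$$N_j=2^{m_j2^j},\qquad b_j=\min\{1,2^j\omega(1/N_j)\}$$
satisfy (8). Here $\varrho(t)=e^{-k_dt}$, so (10) holds for every $k_d$.

We take $\nu_d=\nu^l$, choosing first $s_*$ and then $l$ sufficiently large. Lemma 4 gives admissibility, regularity and Claim 2.

*1) Proof of Claim 1.* Fix a product $E=E_1\times E_2$ of small closed balls consisting of regular pairs. Take $l>4(\bar\tau+1)/|E_1|$. This choice does not depend on $k_d$.

Given $k_d$, Lemma 5 provides a set of nonconverging positions of positive measure for each error $z=\varrho(t_0)\hat z$, with $t_0\ge t_*$ and $\hat z\in E_2$. These errors fill a truncated solid cone with vertex $0$. The claim follows from Fubini's theorem.

*2) Proof of Claim 3.* Let $k_d=k_0$. We first show that the wall $w$ stops most solutions.

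By Theorem 1, almost every solution of (4) with $\nu_d=\nu_0$ converges to $(x_d,0)$. Near this point the system is smooth, with eigenvalues $-1$ and $-k_0$. A convergent solution either eventually lies on the $(n+1)$-dimensional strong stable manifold or has decay exponent $-1$ [14, Chapter 13]. Hence $\|z\|/\|x-x_d\|\to0$ along almost every solution. Since $n\ge2$, almost every solution also has $x(t)\ne x_d$ for all $t$.

Let $W$ be the set of initial states, with $x(0)$ outside the cap, whose solutions first reach $s=-1$ with
$$0<\|z\|\cosh s_*<\tfrac18.$$
The preceding facts give $\mathbb P(W)\to1$ as $s_*\to\infty$. Fix $s_*$ with $\mathbb P(W)>1-\varepsilon/2$.

Now take $\nu_d=w$, and count time from this first arrival. By (7), the error contributes at most $e^{-t}/8$ in absolute value to $\dot s$ while $-1\le s\le0$. Since
$$\frac1{4(t+1)^2}+\frac{e^{-t}}8<\frac1{2(t+1)^2},$$
comparison gives $-1\le s(t)\le-1/(2(t+1))$. Also $s(t)\to0$, because the $s$-component of $w$ is positive on $[-1,0)$ and the error is integrable. It follows that $\dot p$ is integrable, so $p$ has a limit $p_\infty$.

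By (17) for $w$, applied to the sets $\{|\tau|\le i\}$ with $i\in\mathbb N$, the pair $(p_\infty,\hat z)$ is regular for almost every state in $W$. Fix such a state, and a compact neighborhood $E$ of its limit pair that consists of regular pairs. After a sufficiently long fixed time, the closed loop for $w$ maps a small neighborhood $U$ of this state diffeomorphically into a bounded part of $\{(p,\hat z)\in E,\ t>t_*\}$.

During that time, the solutions stay away from the wall. For large $l$, they therefore also solve (4) with $\nu_d=\nu^l$. Let $\mathcal B_l$ be the basin of $(x_d,0)$ for that system. Lemma 5 gives $|U\cap\mathcal B_l|\to0$ as $l\to\infty$.

Countably many such neighborhoods cover almost all of $W$, and $\mathbb P$ is absolutely continuous. Hence $\mathbb P(W\cap\mathcal B_l)\to0$, so $\mathbb P(\mathcal B_l)<\varepsilon$ for all large $l$.

### H. Proof of Theorem 3

*1) Proof of Claim 1.* Fix $z(0)$. In the time $\sigma$ of Appendix A, the error vanishes at
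$$\sigma_1=\int_0^{\|z(0)\|}\frac{dr}{\gamma(r)},$$
independently of $x(0)$. By (11), the map $x(0)\mapsto x(\sigma_1)$ is a $C^1$ diffeomorphism onto an open subset of $\mathcal M$. Afterwards, $x$ follows the planner. By P4, it converges to $x_d$ for almost every $x(0)$. Fubini's theorem completes the proof.

*2) Proof of Claim 2.* The solution of $\dot\varrho_1=-\gamma(\varrho_1)$ with $\varrho_1(0)=1$ never vanishes. Take $b_j=1$, and choose $N_j$ satisfying (8) and
$$N_j\ge\varrho_1(j2^{j+2})^{-3}.$$
For every $k_d>0$, the profile $\varrho(t)=\varrho_1(k_dt)$ then satisfies (10). By Lemma 4, $\nu^l$ is admissible for large $l$ and has no new equilibria if $n\ge3$. The proof of Claim 1 of Theorem 2 applies without change.
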